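\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\U{\mathcal{U}}
\def\Tr{{\rm T}}

\title{Controllability of Spacecraft in Circular Orbit Using One, Two or Three Magnetic Coils: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid spacecraft in a circular orbit is subject to the gravity gradient torque and is actuated only by magnetic coils. We give necessary and sufficient conditions for the global controllability of its nonlinear attitude dynamics. They cover every inertia matrix, every arrangement of coils, and every nonvanishing analytic quasi-periodic field. The coils may be arbitrarily weak, provided that the maneuver time is long enough. In the standard periodic dipole field there are exactly three exceptional families. In particular, on an orbit that is neither polar nor equatorial, one coil suffices unless it lies along a symmetry axis of the inertia. For this field we also show that three coils of unlimited strength control both the nonlinear model and its nadir pointing linearization on any prescribed time interval if and only if the orbit is not equatorial. This removes both inertia conditions from a theorem of Yang.
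\end{abstract}

\section{Introduction}

Magnetic coils are often the only attitude actuators of a small spacecraft. Three coils produce no torque along the local field, and a single coil produces torque along only one direction at a time. Designs based on periodic regulators \cite{psiaki} or on averaging \cite{la} rely on the orbital motion to supply the missing directions. It is therefore important to know exactly when this is possible, including after coil failures.

Yang \cite{yang} studied the linearized nadir pointing model with three coils in a dipole field. He showed that it is uncontrollable on the magnetic equator. For other orbits his theorem gives controllability when the principal moments of inertia satisfy
\begin{equation}
J_3\ne J_2,\qquad J_2(J_1-J_2+J_3)\ne 6J_3(J_3-J_1).
\label{yang}
\end{equation}
The same rank test was used in \cite{skg}. Morozov and Kalenova \cite{mk} studied the controllability of the linearized model by reducing it to a time-invariant system.

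For the nonlinear model, Bhat \cite{bhat} proved controllability with three coils in a periodic field that is always linearly independent of its time derivative. This covers non-equatorial Keplerian orbits in a nonrotating dipole field. Yevgenieva, Zuyev and Kalosha \cite{yzk} proved small-time local controllability at a relative equilibrium on an equatorial orbit, with three coils and under two inertia conditions. For one coil, Kondo et al.\ \cite{kondo} considered the angular velocity alone. They observed that symmetry about the coil is an obstruction, and checked a weak controllability condition numerically. The same obstruction occurs for a rotating molecule with one dipole \cite{bps,pozzoli}, but there the three components of the field are controls. We know of no earlier proof of global controllability with one coil, and of no necessary and sufficient condition for a general set of coils.

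In this paper we obtain such a condition for circular orbits and nonvanishing analytic quasi-periodic fields (Theorem \ref{general}). For the dipole field of \cite{yang} it becomes explicit (Theorem \ref{main}). Given enough time, arbitrarily weak coils steer any attitude and rate to any other, except in the following cases:
\begin{itemize}
\item there is only one coil direction, and the inertia is symmetric about it;
\item the orbit is polar, and all coils are orthogonal to one principal axis;
\item the orbit is equatorial, and either the inertia is spherical or all coils lie along one principal axis.
\end{itemize}
We also show that, off the equator, three coils of unlimited strength perform any maneuver on any prescribed interval. Finally, the linear model needs neither condition in \eqref{yang}, and the pitch coil with one other coil is enough for it. The linear statement overlaps in subject with \cite{mk}; the nonlinear classification is the main contribution.

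Several general ideas are borrowed. Combining recurrence with a Lie rank condition is classical, and was used for spacecraft in \cite{lwf,bhat}. Enlarging a system by limits of vector fields is the saturation method of Jurdjevic and Kupka \cite{jurdjevic}. The double brackets below are the symmetric products of \cite{lm}, and the use of complex-time singularities goes back to Kovalevskaya. The main new work is to determine all the cases in which the rank condition fails somewhere.

Section 2 describes the models. Section 3 contains the proofs and ends with the main theorem. Section 4 gives the conclusions.

\section{The time-varying models}

Let $J$ be the inertia matrix, symmetric and positive definite, and let $A=J^{-1}$. A \emph{principal axis} is any line spanned by an eigenvector of $J$. We call $J$ \emph{spherical} if it is scalar, and \emph{symmetric about a line} if it commutes with all rotations about that line.

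Time is scaled so that the orbit rate is one. The local vertical and local horizontal (LVLH) frame has $e_3$ along the vertical and rotates with angular velocity $n=\sigma e_2$, where $\sigma=\pm1$. The choice $\sigma=1$ gives the matrices of \cite{yang}, while $\sigma=-1$ is the convention in which $e_2$ is the negative orbit normal. We treat both. Write $a^\times$ for the matrix of $v\mapsto a\times v$. In inertial coordinates the LVLH frame is $S(t)=\exp(tn^\times)$ and the vertical is $r(t)=S(t)e_3$.

Let $Q\in SO(3)$ be the attitude relative to the LVLH frame, so that $R=SQ$ is the inertial attitude. Let $\Omega$ be the absolute angular velocity in body coordinates, and let $\Pi=J\Omega$. The magnetic field is $b(t)$ in LVLH coordinates and $h=Sb$ in inertial coordinates. Put
\[
u=h/|h|,\qquad \beta=R^\Tr u,\qquad \eta=R^\Tr\dot u,\qquad \gamma=R^\Tr r .
\]
With the magnetic moment $m$ as input, the equations of motion are
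\begin{equation}
\dot R=R\,\Omega^\times,\qquad
\dot\Pi=\Pi\times\Omega+3\gamma\times J\gamma+|h|\,m\times\beta .
\label{nonlinear}
\end{equation}
The state is $x=(Q,\Pi)\in X=SO(3)\times\R^3$. The coil axes span a subspace $M\ne\{0\}$ of the body frame. The input takes values in a set $\U\subset M$ such that $0\in\U$, $\U=-\U$, and $\U$ spans $M$. For example, the coils may be used one at a time with an arbitrarily small fixed current of either sign.

We always assume that $b(t)=\mathbf b(t\varpi)$, where $\varpi\in\R^k$ and $\mathbf b:\T^k\to\R^3\setminus\{0\}$ is real analytic. This allows a finite spherical harmonic model that rotates with the Earth and does not vanish at the orbit altitude. The \emph{dipole field} of \cite{psiaki,yang} is, after its strength is absorbed in $m$,
\begin{equation}
b(t)=(\sin i_m\cos t,\ -\cos i_m,\ 2\sin i_m\sin t)^\Tr .
\label{dipole}
\end{equation}
The orbit is \emph{equatorial} if $\sin i_m=0$ and \emph{polar} if $\cos i_m=0$.

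The free flow ($m=0$) is autonomous on $X$. It preserves the product of the Haar and Lebesgue measures, and also the Jacobi integral
\begin{equation}
\mathcal E=\tfrac12\Omega\cdot J\Omega-R^\Tr n\cdot\Pi+\tfrac32\gamma\cdot J\gamma ,
\label{jacobi}
\end{equation}
whose sublevel sets in $X$ are compact. It has an equilibrium $x_*$ whenever three principal axes are aligned with the LVLH axes and $\Omega=Q^\Tr n$. For every input, the momentum $\ell=\Pi\cdot\beta$ along the field satisfies
\begin{equation}
\dot\ell=\Pi\cdot\eta+3\beta\cdot(\gamma\times J\gamma).
\label{ell}
\end{equation}

For the linear model, take $J=\operatorname{diag}(J_1,J_2,J_3)$ and put $g=J_1-J_2+J_3$. Let $\theta$ be twice the vector part of the quaternion of $Q$. Linearization at $Q=I$, $\Omega=n$ gives
\begin{equation}
\begin{aligned}
J_1\ddot\theta_1+\sigma g\dot\theta_3+4(J_1-g)\theta_1&=(m\times b)_1,\\
J_2\ddot\theta_2+3(J_1-J_3)\theta_2&=(m\times b)_2,\\
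J_3\ddot\theta_3-\sigma g\dot\theta_1+(J_3-g)\theta_3&=(m\times b)_3 .
\end{aligned}
\label{linear}
\end{equation}
With $\sigma=1$ and the field \eqref{dipole}, this is the system of \cite{yang}.

\section{The proof of the controllability}

\subsection{Definitions and known results}

\begin{definition}
A system is \emph{controllable on $[t_0,t_f]$} if any state at $t_0$ can be steered to any state at $t_f$. System \eqref{nonlinear} is \emph{globally controllable} if for every compact $K\subset X$ there is a $T$ such that, whenever $t_f-t_0\ge T$, any state in $K$ at $t_0$ can be steered to any state in $K$ at $t_f$. Inputs are continuous and $M$-valued for \eqref{linear}, and piecewise constant and $\U$-valued for \eqref{nonlinear}.
\end{definition}

A \emph{leaf} of a family of vector fields is the set of points obtained from one point by following the fields forward and backward. The usual name is ``orbit'', which we reserve for the spacecraft. The \emph{rank} of the family at a point is the dimension of the space of values of its Lie algebra there. We use three standard facts; see \cite{as,jurdjevic} for the first two and \cite{redheffer} for the third.

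\begin{theorem}\label{tools}
\leavevmode
\begin{enumerate}
\item[(i)] (Nagano, Sussmann.) The leaves of an analytic family are connected immersed submanifolds. Their tangent spaces are the values of the Lie algebra.
\item[(ii)] (Krener.) Suppose that a family has full rank everywhere on a $d$-manifold. For each point $z$ and each $\delta>0$, it contains fields $f_1,\dots,f_d$ such that $s\mapsto e^{s_df_d}\circ\cdots\circ e^{s_1f_1}(z)$ has rank $d$ at some $s\in(0,\delta)^d$. In particular, every reachable set lies in the closure of its interior.
\item[(iii)] (Bony, Brezis.) A closed set $\mathcal C$ is forward invariant under a smooth field if and only if the field has nonpositive product with all exterior normals of $\mathcal C$. Hence such fields form a convex cone $\mathcal K(\mathcal C)$, closed under multiplication by nonnegative smooth functions and under pointwise limits that are smooth.
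\end{enumerate}
\end{theorem}

\subsection{The linear model}

\begin{proposition}\label{linprop}
Suppose that $e_2\in M$ and $\dim M\ge2$. For any $t_0<t_f$, system \eqref{linear} with the field \eqref{dipole} is controllable on $[t_0,t_f]$ if and only if $\sin i_m\ne0$.
\end{proposition}

\begin{proof}
If $\sin i_m=0$, the pitch equation has no input. Suppose that $\sin i_m\ne0$. Write \eqref{linear} as $J\ddot\theta+N_1\dot\theta+N_0\theta=m\times b$, with $N_1$ skew and $N_0$ symmetric. For every solution $y$ of the homogeneous system,
\[
\frac{d}{dt}\big(y\cdot J\dot\theta-\dot y\cdot J\theta+y\cdot N_1\theta\big)=y\cdot(m\times b).
\]
The bilinear form on the left is nondegenerate, so these $y$ represent all adjoint solutions. By the Gramian criterion \cite{rugh}, it suffices to show that $y=0$ if $y\cdot(m\times b)=0$ on the interval for all $m\in M$. By analyticity this identity then holds for all $t$.

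Replace $y_3$ by $\sigma y_3$ and put $\kappa=2\sigma$. The characteristic matrix of the equations for $(y_1,y_3)$ at the exponential $e^{i\nu t}$ is
\[
D(\nu)=\begin{pmatrix}4(J_1-g)-J_1\nu^2& ig\nu\\ -ig\nu& J_3-g-J_3\nu^2\end{pmatrix}.
\]
The choice $m=e_2$ gives $\kappa y_1\sin t=y_3\cos t$. With $\lambda=y_1\cos t+\kappa^{-1}y_3\sin t$, we obtain
\[
(y_1,y_3)=\lambda(\cos t,\kappa\sin t)=\tfrac12\lambda\,(e^{it}v_++e^{-it}v_-),\qquad v_\pm=(1,\mp i\kappa).
\]
Here $\lambda=\sum_\mu p_\mu(t)e^{i\mu t}$ is a finite sum, with $\mu\in\C$ and polynomials $p_\mu$. The coefficient of $e^{i\nu t}$ in $(y_1,y_3)$ is $\frac12(p_{\nu-1}v_++p_{\nu+1}v_-)$. If it is nonzero, its leading coefficient lies in $\ker D(\nu)$.

Suppose that $\lambda\ne0$. Take a maximal progression $\mu,\mu+2,\dots,\mu+2(N-1)$ of indices with nonzero polynomials. Since $v_\pm$ are independent, the $N+1$ numbers
\[
\nu_-=\mu-1,\quad\mu+1,\quad\dots,\quad\nu_+=\mu+2N-1
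\]
are roots of the quartic $\det D$. Thus $N\le3$. Maximality gives $D(\nu_\pm)v_\pm=0$, and hence also $D(-\nu_-)v_+=0$. The equation $D(\nu)v_+=0$ reads
\[
J_1(4-\nu^2)=g(4-\kappa\nu),\qquad \kappa J_3(1-\nu^2)=g(\kappa-\nu).
\]
The second relation excludes $\nu=\kappa$. Since $\kappa^2=4$, the two relations become
\begin{equation}
J_1(\kappa+\nu)=\kappa g,\qquad 4J_3(1-\nu^2)=J_1(4-\nu^2).
\label{nu}
\end{equation}
The first of these determines $\nu$, so $\nu_+=-\nu_-=N$. The second excludes $N=1$ and $N=2$. If $N=3$, then $0=\det D(1)=-3g(J_1-g)$. The first relation in \eqref{nu} then gives $\nu=-\kappa$ or $\nu=0$, contrary to $\nu=3$.

Hence $y_1=y_3=0$. For $m\in M$ not parallel to $e_2$, we are left with $y_2(m_3\cos t-2m_1\sin t)=0$. Thus $y_2=0$.
\end{proof}

\subsection{The uncontrollable cases of the nonlinear model}

Consider the following four situations.
\begin{enumerate}
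\item[(a)] $M$ is a line and $J$ is symmetric about it.
\item[(b)] $J$ is spherical and $u$ is constant.
\item[(c)] $M$ is orthogonal to a principal unit vector $e$, all $u(t)$ are orthogonal to a fixed unit vector $v$, and either $v=\pm n$ or $J$ is spherical.
\item[(d)] $M$ is a line, and along some free motion $\beta\in M$ at all times.
\end{enumerate}

\begin{lemma}\label{necessary}
In each of these cases there are two states such that, starting from the first at $t=0$, no $M$-valued input ever reaches the second.
\end{lemma}

\begin{proof}
In case (a), the component of $\Pi$ along $M$ is conserved. In case (b), $\ell$ is conserved by \eqref{ell}, so $\Pi=0$ cannot be reached from $\ell\ne0$. In case (c), both torques are parallel to $e$ whenever $Re=v$. Hence the set $\{Re=v,\ \Omega\parallel e\}$ is invariant. In case (d), the control torque vanishes along the given motion. By uniqueness, every input produces that same curve from its initial state.
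\end{proof}

\subsection{The rank condition}

We now show that the rank is full everywhere if (a)--(d) all fail. On $\R\times X$, let $F$ be the free vector field of \eqref{nonlinear}, including $\partial_t$. For $m\in\R^3$, put
\[
G_m=(m\times\beta)\cdot\partial_\Pi,\qquad Y_m=[G_m,F].
\]
The controlled fields $F_m=F+|h|G_m$, $m\in\U$, have the same Lie algebra values, and so the same leaves, as
\[
\mathcal F=\{F\}\cup\{G_m:m\in M\}.
\]
A vector is \emph{vertical} if it changes only $\Pi$. The field $Y_m$ fixes $t$ and rotates the body with angular velocity $A(m\times\beta)$. It is affine in $\Pi$, and therefore complete. By \eqref{ell},
\begin{equation}
G_m\ell=0,\qquad Y_m\ell=(m\times\beta)\cdot\eta .
\label{Yell}
\end{equation}
In each proof below we choose convenient body axes.

\begin{lemma}[Three coils]\label{three}
\leavevmode
\begin{enumerate}
\item[(i)] If $\dot u(t)\ne0$, then $\{t\}\times X$ is a single leaf of $\{G_m,Y_m:m\in\R^3\}$.
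\item[(ii)] Unless (b) holds, $\{F\}\cup\{G_m:m\in\R^3\}$ has rank seven everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Use principal axes with $J_3$ smallest. Put $C=(\operatorname{tr}J)I-2J$ and $E=JC$, with diagonal entries $C_j$ and $E_j$. Then $C_3>0$. For an inertial vector $c$, define the one-form $\Theta_c(\Omega)=JR^\Tr c\cdot\Omega$ on $SO(3)$. Evaluation on left-invariant fields gives
\begin{equation}
d\Theta_c(\Omega,\Omega')=CR^\Tr c\cdot(\Omega\times\Omega').
\label{dtheta}
\end{equation}
At fixed $t$, the projections of the $Y_m$ to $SO(3)$ span $\ker\Theta_u$. This plane does not contain $\beta$, so the $Y_m$ move $\beta$ in all directions on the unit sphere. Every leaf in (i) therefore contains a point with $\beta=e_3$. The same holds in (ii), at every prescribed time. Near such a point $C\beta\cdot J\beta\ne0$, which by \eqref{dtheta} means that $\Theta_u\wedge d\Theta_u\ne0$. The $Y_m$ and their brackets thus project onto the whole tangent space of $SO(3)$. The $G_m$ span the vertical vectors that annihilate $\ell$.

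(i) A leaf that is not open is consequently, near this point, a hypersurface $\ell=\chi(R)$. By \eqref{Yell}, $d\chi$ agrees with $\Theta_{\dot u}$ on $\ker\Theta_u$. So $d\chi=\Theta_{\dot u}-\lambda\Theta_u$ for a smooth function $\lambda$. Write $d\lambda(\Omega)=\nabla\lambda\cdot\Omega$. Exterior differentiation gives
\begin{equation}
C\eta=\nabla\lambda\times J\beta+\lambda C\beta .
\label{closed}
\end{equation}
Taking the product with $J\beta$ yields $\lambda=(E\beta\cdot\eta)/(E\beta\cdot\beta)$. Under the angular velocity $\Omega$, the vectors $\beta$ and $\eta$ change at rates $\beta\times\Omega$ and $\eta\times\Omega$. Since $\eta\perp\beta$, at points with $\beta=e_3$ we find
\[
\lambda=0,\qquad \nabla\lambda=E_3^{-1}\big((E-E_3I)\eta\big)\times e_3 .
\]
Equation \eqref{closed} becomes $(C_3C+E-E_3I)\eta=0$. Small rotations about $e_3$ move $\eta\ne0$ along an arc in $e_3^\perp$. Therefore $C_3C_j+E_j-E_3=0$ for $j=1,2$. Using $2J_1=C_2+C_3$ and its cyclic versions, we get
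\[
2C_1C_3+C_2(C_1-C_3)=0,\qquad 2C_2C_3+C_1(C_2-C_3)=0 .
\]
Subtraction gives $C_1=C_2$, so both equal $J_3$. The first equation is then $J_3(C_1+C_3)=2J_2J_3=0$, which is impossible. All leaves are thus open in the connected slice $\{t\}\times X$.

(ii) If $u$ is not constant, every leaf contains a slice by (i), and so is all of $\R\times X$. Suppose that $u$ is constant, and take a time with $u\times r\ne0$. A leaf that is not open is, near a point as above, a hypersurface $\ell=\chi(t,R)$. Now $d_R\chi=-\lambda\Theta_u$. Differentiating and wedging with $\Theta_u$ gives $\lambda=0$, so $\chi=\chi(t)$. By \eqref{ell}, $(\beta\times\gamma)\cdot J\gamma$ is independent of $R$ on an open set, and hence on $SO(3)$. Thus $p\cdot Jq$ takes the same value on all orthonormal pairs $p,q$. Changing the sign of $p$ shows that this value is zero. So $J$ is spherical, and (b) holds.
\end{proof}

\begin{lemma}[One coil]\label{one}
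Suppose that $M$ is a line and $J$ is not symmetric about it. There are body axes with $M=\R e_3$ such that, at every point with $\beta_1\beta_2\ne0$, all $G_m$ with $m\in\R^3$ are tangent to the leaf of $\mathcal F$.
\end{lemma}

\begin{proof}
Choose axes with $M=\R e_3$ and $A_{12}=0$. If $A_{11}=A_{22}$, rotate them about $e_3$ so that also $A_{23}=0$. Locally in time, take an analytic rotation matrix $U(t)$ with third column $u(t)$. Introduce Euler angles by $R=U(t)R_3(\psi)R_1(\theta)R_3(\phi)$, where $R_j$ denotes rotation about $e_j$. Then
\[
\beta=(\sin\theta\sin\phi,\ \sin\theta\cos\phi,\ \cos\theta).
\]
In terms of the conjugate momenta,
\[
\Pi=R_3(-\phi)(p_\theta,\rho,p_\phi)^\Tr,\qquad
\rho=\frac{p_\psi-p_\phi\cos\theta}{\sin\theta},\qquad \ell=p_\psi .
\]
Write $X_f$ for the Hamiltonian field of $f$ at fixed $t$. We have $F=\partial_t+X_H$, where
\[
H=\tfrac12\Pi\cdot A\Pi-\xi(t)\cdot R_3(\psi)R_1(\theta)(p_\theta,\rho,p_\phi)^\Tr+V,\qquad V=\tfrac32\gamma\cdot J\gamma,
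\]
and $\xi^\times=U^\Tr\dot U$. Also $G_{e_3}=-\sin\theta\,\partial_{p_\theta}$. Hence $\partial_{p_\theta}$ is tangent to the leaves, and so is
\[
[\partial_{p_\theta},F]=X_P,\qquad P=\partial H/\partial p_\theta .
\]
The vertical vectors annihilating $\ell$ are spanned by $\partial_{p_\theta}$ and $\partial_{p_\phi}$. It remains to show that $\partial_{p_\phi}$ is tangent.

\emph{Case $A_{11}\ne A_{22}$.} Since $\partial P/\partial p_\theta=A_{11}\cos^2\phi+A_{22}\sin^2\phi$, we have
\[
[\partial_{p_\theta},X_P]=(A_{11}-A_{22})\sin2\phi\;\partial_{p_\phi},
\]
which is nonzero when $\beta_1\beta_2\ne0$.

\emph{Case $A_{11}=A_{22}=a$.} This is the direction singled out in the classical Hess case of the heavy top. As $J$ is not symmetric about $M$, we have $d=A_{13}\ne0$. Inverting $A$ gives $J_{12}=0$ and $J_{11}\ne J_{22}$. Now
\begin{align*}
\tfrac12\Pi\cdot A\Pi&=\tfrac a2(p_\theta^2+\rho^2)+\tfrac12A_{33}p_\phi^2+d\,p_\phi(p_\theta\cos\phi+\rho\sin\phi),\\
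P&=ap_\theta+d\,p_\phi\cos\phi-\xi_1\cos\psi-\xi_2\sin\psi .
\end{align*}
Let $\Phi_\tau$ be the flow of $X_P$, and use primes for $\tau$-derivatives. The quantities $t,\psi,p_\theta$ and $p_\phi\cos\phi$ are constant along it, $p_\psi$ is affine in $\tau$, and
\[
\theta'=a,\qquad \phi'=d\cos\phi,\qquad p_\phi'=d\,p_\phi\sin\phi,\qquad (p_\phi\sin\phi)'=d\,p_\phi .
\]

Consider the algebra of polynomials in
\[
p_\psi,\quad p_\theta,\quad p_\phi,\quad p_\phi\cos\phi,\quad p_\phi\sin\phi,\quad \cos\theta,\quad (\sin\theta)^{\pm1},
\]
with coefficients analytic in $(t,\psi)$. It contains $P$ and $H-V$, and it is closed under $\partial_t$ and Poisson brackets. Therefore $FP=f-X_PV$ with $f$ in this algebra. The explicit flow shows that $f\circ\Phi_\tau$ and its derivatives with respect to the initial point are meromorphic in $\tau\in\C$, with real poles only.

Fix a point $z$ with $\beta_1\beta_2\ne0$. The field $[F,X_P]=X_{FP}$ is tangent to the leaves, and $\Phi_\tau$ is a canonical map that locally preserves them. So, for small real $\tau$, the tangent space of the leaf at $z$ contains $X_{f_\tau}(z)$, where
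\[
f_\tau=(FP)\circ\Phi_\tau=f\circ\Phi_\tau-\partial_\tau(V\circ\Phi_\tau).
\]
Put $\epsilon=\operatorname{sign}\cos\phi$ and $\zeta=\operatorname{artanh}\sin\phi$. Solving $\phi'=d\cos\phi$ gives
\[
e^{\pm i\phi(\tau)}=\frac{\epsilon\pm i\sinh(\zeta+d\tau)}{\cosh(\zeta+d\tau)} .
\]
Define $\tau_*$ by $\zeta+d\tau_*=i\pi(k+\frac12)$, where $k$ is an integer with $(-1)^k=-\epsilon$. At $\tau_*$, the function $e^{i\phi(\tau)}$ has a simple pole and $e^{-i\phi(\tau)}$ is regular.

Next, $V=\sum_{|j|\le2}V_j(t,\psi,\theta)e^{ij\phi}$, where the $V_j$ are trigonometric polynomials in $\theta$ and
\[
V_2=\tfrac38(J_{11}-J_{22})(\tilde r_1-i\tilde r_2)^2,\qquad \tilde r=R_1(-\theta)R_3(-\psi)U^\Tr r .
\]
Since $r\ne0$, the polynomial $V_2$ is not identically zero in $\theta$. It therefore does not vanish at $\theta+a\tau_*$ if $|k|$ is large. For such $k$, the function $V\circ\Phi_\tau$ has a double pole at $\tau_*$. The position of this pole depends on $\phi$, with nonzero derivative, and on no other coordinate. Hence $\partial f_\tau/\partial\phi$ has a pole of order exactly four at $\tau_*$. The derivatives in the other five canonical coordinates have poles of order at most three.

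A covector that annihilates the tangent space of the leaf annihilates $X_{f_\tau}(z)$ for all $\tau$, by analytic continuation. It thus annihilates the leading Laurent coefficient at $\tau_*$, which is a nonzero multiple of $\partial_{p_\phi}$.
\end{proof}

The next lemma handles the leaves on which the field stays in a body plane.

\begin{lemma}\label{plane}
Let $e$ be a unit body vector orthogonal to $M$. Suppose that, on a nonempty open subset $O$ of a leaf of $\mathcal F$, we have $\beta\cdot e=0$ and the field $e\cdot\partial_\Pi$ is tangent to the leaf. Then (c) holds.
\end{lemma}

\begin{proof}
The field $Y=[e\cdot\partial_\Pi,F]$ is tangent to $O$, and $Y\beta=\beta\times Ae$. Thus $\beta\cdot(Ae\times e)=0$ on $O$. If $Ae\times e\ne0$, the unit vector $\beta$ is orthogonal to two independent fixed vectors, so it is locally constant on $O$. Then $\beta\parallel Ae$, contrary to $\beta\cdot e=0$ and $Ae\cdot e>0$. Hence $e$ is principal.

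Take principal axes with $e=e_3$, and put $k_1=(J_2-J_3)/J_1$ and $k_2=(J_3-J_1)/J_2$. The flow of $J_3Y$, with parameter $\tau$, fixes $t$, rotates the body about $e$ at unit rate, and satisfies
\[
\Omega_1'=k_1\Omega_2,\qquad \Omega_2'=k_2\Omega_1 .
\]
On $O$ we have
\[
0=F(\beta\cdot e)=\Omega\cdot(e\times\beta)+Re\cdot\dot u .
\]
The last term is constant along this flow. With $z=\Omega_1+i\Omega_2$, it follows that $\operatorname{Re}(c\,e^{i\tau}z(\tau))$ is constant for some constant $c\ne0$.

Let $\lambda^2=k_1k_2$. Both $z$ and $\bar z$ are exponential polynomials with exponents in $\{\pm\lambda\}$. If $\lambda^2\ne-1$, the sets $\{i\pm\lambda\}$, $\{-i\pm\lambda\}$ and $\{0\}$ are pairwise disjoint, so $z=0$. If $\lambda^2=-1$, then $J_3=J_1+J_2$, so $k_1=-1$, $k_2=1$ and $z=z(0)e^{i\tau}$. Again $z=0$.

Thus $\Omega\parallel e$ on $O$. Along a segment of a free motion in $O$, the vector $v=Re$ is constant and orthogonal to $u(t)$. By analyticity, $v\cdot u(t)=0$ for all $t$. The identities $F\Omega_1=F\Omega_2=0$ give
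\[
(J_2-J_3)\gamma_2\gamma_3=(J_3-J_1)\gamma_1\gamma_3=0\quad\text{on }O .
\]
If $v\ne\pm n$, then $\gamma_3=v\cdot r(t)$ is not constant on the segment, so $0<|\gamma_3|<1$ at some point. A short motion along $Y$ also makes $\gamma_1\gamma_2\ne0$. Then $J$ is spherical.
\end{proof}

\begin{proposition}\label{rank}
If none of (a)--(d) holds, then $\mathcal F$ has rank seven everywhere, and $\R\times X$ is its only leaf.
\end{proposition}

\begin{proof}
Suppose that a leaf $L$ has dimension less than seven. Brackets of fields tangent to $L$ are tangent to $L$. So, by Lemma \ref{three}(ii), there is no nonempty open subset of $L$ on which all $G_m$, $m\in\R^3$, are tangent. In particular, $\dim M<3$.

Let $M=e^\perp$ be a plane. Where $\beta\cdot e\ne0$, the vectors $m\times\beta$ with $m\in M$ span $\beta^\perp$. Hence $\beta\cdot e=0$ on $L$. These vectors then span $\R e$, and Lemma \ref{plane} gives (c).

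Let $M$ be a line. Since (a) fails, Lemma \ref{one} gives $\beta_1\beta_2=0$ on $L$. Since (d) fails, $L$ has a point with $(\beta_1,\beta_2)\ne0$, say with $\beta_1\ne0$. Near this point in $L$ we have $\beta_2=0$ and $e_3\times\beta=\beta_1e_2$. Lemma \ref{plane} with $e=e_2$ again gives (c). The case $\beta_2\ne0$ is the same, with $e=e_1$.

All leaves are therefore open, and $\R\times X$ is connected.
\end{proof}

\subsection{From the rank condition to controllability}

\begin{theorem}\label{general}
Let $J$, $M$, $\U$ and the analytic quasi-periodic field $b$ be as in Section 2.
\begin{enumerate}
\item[(i)] System \eqref{nonlinear} is globally controllable if and only if none of (a)--(d) holds.
\item[(ii)] Let $\U=M=\R^3$ and $t_0<t_f$. Then \eqref{nonlinear} is controllable on $[t_0,t_f]$ if and only if the inertial direction $u$ of the field is not constant.
\end{enumerate}
\end{theorem}

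\begin{proof}
(i) Necessity is Lemma \ref{necessary}. Assume that (a)--(d) fail, so that Proposition \ref{rank} applies. After replacing $\T^k$ by a subtorus, we may assume that $\{t\varpi\}$ is dense in it. The map $\iota(t,x)=(t\varpi,x)$ carries our vector fields to fields on $\Sigma=\T^k\times X$, denoted by the same letters. We call the first coordinate of $\Sigma$ the phase.

\emph{Step 1: the set reachable from any $(0,x_0)$ is dense in $\Sigma$.} Let $\mathcal C$ be its closure. Then $F_m\in\mathcal K(\mathcal C)$ for all $m\in\U$. By Poincar\'e's theorem and \eqref{jacobi}, almost every point of $\Sigma$ is recurrent for $F$. This flow is the product of a translation of $\T^k$ and an autonomous flow on $X$, so recurrence does not depend on the phase. Hence there is a dense set of $x\in X$ that are recurrent at every phase.

By Theorem \ref{tools}(ii), applied on $\R\times X$, recurrent points are dense in $\mathcal C$. If $z\in\mathcal C$ and $e^{t_jF}z\to z$ with $t_j\to\infty$, then
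\[
e^{-sF}z=\lim_j e^{(t_j-s)F}z\in\mathcal C\qquad(s>0).
\]
By continuity, $-F\in\mathcal K(\mathcal C)$. Since $\U=-\U$ spans $M$, the cone also contains $\pm G_m$ for all $m\in M$. So $\mathcal C$ contains the image $\iota(\R\times X)$ of the whole leaf, and $\mathcal C=\Sigma$.

\emph{Step 2: some nonempty open set $O\subset\Sigma$ can be steered to $x_*$ within time $7$.} Apply Theorem \ref{tools}(ii), with $\delta=1$, to the fields $-F_m$ at $(0,x_*)\in\R\times X$. With the resulting fields $f_j$, consider
\[
\T^k\times(0,1)^7\to\Sigma,\qquad
(\vartheta,s)\mapsto e^{s_7f_7}\circ\cdots\circ e^{s_1f_1}(\vartheta,x_*).
\]
At some point $(0,s)$, the $s$-derivatives span all directions of $X$. The $\vartheta$-derivatives project onto all directions of $\T^k$. The image therefore contains an open set $O$, which has the required property.

\emph{Step 3: uniform time.} Enlarge the compact set $K$ to a sublevel set of $\mathcal E$. For each $x\in K$, Step 1 gives an input that takes $(0,x)$ into $O$. The same input works on a neighborhood of $(0,x)$. By compactness, there is a neighborhood $N$ of $0\in\T^k$ such that all of $N\times K$ can be steered to $x_*$ in bounded time. The translation flow is minimal, so every phase enters $N$ in bounded time, and free motion preserves $K$. Thus every state in $K$, at any initial time, can be steered to $x_*$ within a fixed time $T_1$.

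The same three steps apply with time reversed. They show that every state in $K$, at any prescribed final time, can be reached from $x_*$ within a fixed time $T_2$. If $t_f-t_0\ge T_1+T_2$, join the two maneuvers by waiting at the equilibrium $x_*$.

(ii) If $u$ is constant, \eqref{ell} gives $|\dot\ell|\le3\|J\|$ for every input. The system is then not controllable on any finite interval.

Otherwise choose $t_c\in(t_0,t_f)$ with $\dot u(t_c)\ne0$. Let $\mathcal C\subset\R\times X$ be the closure of the set reachable from $(t_0,x_0)$. Dividing $F+s|h|G_m$ by $|s|$ and letting $s\to\pm\infty$ shows that $\pm G_m\in\mathcal K(\mathcal C)$. The cone therefore contains every smooth vertical field that annihilates $\ell$. Moreover, $e^{sG_m}$ preserves $\mathcal C$. As $F$ is quadratic in $\Pi$, the cone contains
\[
(e^{sG_m})^*F=F+sY_m+\tfrac12s^2[G_m,Y_m].
\]
The last field is vertical and annihilates $\ell$ by \eqref{Yell}, so it can be subtracted. Dividing by $|s|$ again gives $\pm Y_m\in\mathcal K(\mathcal C)$. By Lemma \ref{three}(i), $\mathcal C\supset\{t_c\}\times X$.

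By Lemma \ref{three}(ii) and Theorem \ref{tools}(ii) in reversed time, any target $(t_f,x_f)$ can be reached from a nonempty open subset of $(t_c,t_f)\times X$. Following $F$ backward, we obtain an open set that meets $\{t_c\}\times X$ and from which the target can be reached. This open set meets $\mathcal C$. It therefore contains a point reachable from $(t_0,x_0)$.
\end{proof}

\subsection{The dipole field}

For the field \eqref{dipole}, it remains to decide when (d) occurs.

\begin{lemma}\label{aligned}
Let $b$ be given by \eqref{dipole}. Suppose that $M$ is a line about which $J$ is not symmetric. Then (d) holds if and only if the orbit is equatorial and $M$ is a principal axis.
\end{lemma}

\begin{proof}
If the orbit is equatorial and $M$ is principal, an equilibrium with $M$ along $n$ gives (d). Conversely, suppose that (d) holds, and choose body axes with $M=\R e_3$ and $Re_3=u$. The motion is analytic and satisfies
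\begin{equation}
J\dot\Omega+\Omega\times J\Omega=3\gamma\times J\gamma .
\label{euler}
\end{equation}

\emph{Equatorial orbit.} Here $\Omega=we_3$ and $\gamma_3=0$. Choose the axes so that $J_{23}=0$. The second component of \eqref{euler} is $J_{13}(w^2+3\gamma_1^2)=0$. If $J_{13}\ne0$, then $w\equiv\gamma_1\equiv0$. But $w\equiv0$ means that $R$ is constant, and then $\gamma$ traverses the whole unit circle of $e_3^\perp$. Hence $J_{13}=0$, and $M$ is principal.

\emph{Other orbits.} We derive a contradiction. All products are extended complex-bilinearly. Put
\[
\Delta=h\cdot h=1+3\sin^2i_m\sin^2t,\qquad
W=(h\times\dot h)\cdot(h\times\dot h)=\Delta\,\dot h\cdot\dot h-\tfrac14\dot\Delta^2 .
\]
The function $\Delta$ has a simple complex zero $t_*$, and $W(t_*)=-\frac14\dot\Delta(t_*)^2\ne0$. On a real interval where $W>0$, define the frame
\[
f_1=h\times\dot h/\sqrt W,\qquad f_3=h/\sqrt\Delta,\qquad f_2=f_3\times f_1 .
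\]
Its angular velocity is $\alpha f_1+\delta f_3$, with $\alpha=\sqrt W/\Delta$ and $\delta=\dot f_1\cdot f_2$. Put $r_j=r\cdot f_j$ and $r_\pm=r_1\pm ir_2$. These functions belong to the differential field $\mathbb K=\C(e^{it},\sqrt\Delta,\sqrt W)$. With $s=t-t_*$, all their branches satisfy
\begin{equation}
\alpha^2=-\frac1{4s^2}+O(s^{-1}),\qquad \delta,\ r_\pm,\ r_3=O(s^{-1/2}).
\label{orders}
\end{equation}

Write $R=[f_1\ f_2\ f_3]R_3(\phi)$, and set $\zeta=e^{i\phi}$, $w=\dot\phi+\delta$ and $\nu=\frac12(1,i,0)^\Tr$. Then $\nu\times e_3=i\nu$, and
\begin{equation}
\begin{gathered}
\Omega=\alpha(\zeta\nu+\zeta^{-1}\bar\nu)+we_3,\qquad
\gamma=r_-\zeta\nu+r_+\zeta^{-1}\bar\nu+r_3e_3,\\
\dot\zeta=i(w-\delta)\zeta .
\end{gathered}
\label{param}
\end{equation}
Since $J$ is real and not symmetric about $e_3$, the numbers $\nu\cdot J\nu$ and $\nu\cdot Je_3$ are not both zero. It follows that $\nu\times J\nu\ne0$.

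We first show that $\zeta$ is algebraic over $\mathbb K$. Suppose that it is transcendental. The Jacobi integral \eqref{jacobi} is a quadratic equation for $w$ over $\mathbb K(\zeta)$. Its leading coefficient is $J_{33}/2$, and its other two coefficients are $O(\zeta)$ and $O(\zeta^2)$ at $\zeta=\infty$. So $\mathbb K(\zeta,w)$ embeds in the field $\overline{\mathbb K}((\zeta^{-1/2}))$ of formal series, with
\[
w=c\,\alpha\zeta+O(\zeta^{1/2}),\qquad c\in\overline{\mathbb K}.
\]
Derivations extend uniquely to algebraic extensions. Hence $d/dt$ acts on these series as coefficientwise differentiation plus $i(w-\delta)\zeta\,\partial_\zeta$. With $q=ce_3+\nu$, the coefficient of $\zeta^2$ in \eqref{euler} gives
\begin{equation}
ic\,Jq+q\times Jq=\frac{3r_-^2}{\alpha^2}\;\nu\times J\nu .
\label{leading}
\end{equation}
Taking the product with $\nu$ yields
\[
2ic\,(c\,\nu\cdot Je_3+\nu\cdot J\nu)=0 .
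\]
This is a nontrivial polynomial equation with constant coefficients, so $c\in\C$. By \eqref{leading}, $r_-^2/\alpha^2$ is constant, and by \eqref{orders} this constant is zero. For real $t$, this says that the field is always vertical. That is false, since $b_1=\sin i_m\cos t$.

Thus $\zeta$ is algebraic over $\C(e^{it})$. It can be continued analytically to a slit neighborhood of $t_*$, and \eqref{euler} and \eqref{param} persist. There it has a Puiseux expansion $\zeta=\zeta_0s^k(1+o(1))$, with $\zeta_0\ne0$ and $k$ rational. In particular, $w=O(s^{-1})$.

If $k<0$, the term $\alpha^2\zeta^2\,\nu\times J\nu$ in \eqref{euler} has exact order $s^{2k-2}$. Every other term is $O(s^{k-2})$ or $O(s^{2k-1})$, so it cannot be cancelled. If $k>0$, the same argument applies to $\alpha^2\zeta^{-2}\,\bar\nu\times J\bar\nu$.

If $k=0$, then $w=o(s^{-1})$ and $\gamma=O(s^{-1/2})$. Also $\Omega=\Omega_0/s+o(s^{-1})$, and $\Omega\cdot\Omega=\alpha^2+w^2$ gives $\Omega_0\cdot\Omega_0=-\frac14$. The coefficient of $s^{-2}$ in \eqref{euler} is
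\[
\Omega_0\times J\Omega_0=J\Omega_0 .
\]
Since $J\Omega_0\ne0$, the matrix $\Omega_0^\times$ has eigenvalue $1$. But its eigenvalues are $0$ and $\pm\sqrt{-\Omega_0\cdot\Omega_0}=\pm\frac12$. This contradiction completes the proof.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Consider a rigid spacecraft with any positive definite inertia matrix, in a circular orbit and in the dipole field \eqref{dipole}.
\begin{enumerate}
\item[(i)] Let $M\ne\{0\}$, and let $\U\subset M$ be any symmetric spanning set containing $0$, however small. The nonlinear system \eqref{nonlinear} is globally controllable if and only if none of the following holds:
\begin{enumerate}
\item[(E1)] $M$ is a line and $J$ is symmetric about it;
\item[(E2)] the orbit is polar and $M$ is orthogonal to a principal axis;
\item[(E3)] the orbit is equatorial, and either $J$ is spherical or $M$ is a principal axis.
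\end{enumerate}
In these three cases, controllability fails even with unlimited inputs and a free final time.
\item[(ii)] With three coils of unlimited strength, \eqref{nonlinear} is controllable on any given interval $[t_0,t_f]$, $t_0<t_f$, if and only if the orbit is not equatorial.
\item[(iii)] Let $J$ be diagonal. With three coils, or with the pitch coil and one other independent coil, the linear system \eqref{linear} is controllable on any given interval $[t_0,t_f]$, $t_0<t_f$, if and only if the orbit is not equatorial.
\end{enumerate}
\end{theorem}

\begin{proof}
In inertial coordinates,
\[
h_2=-\cos i_m,\qquad
h_3+ih_1=\tfrac i2\sin i_m\,\big(3e^{i(\sigma-1)t}-e^{i(\sigma+1)t}\big).
\]
If $\sin i_m=0$, then $h=\pm n$ is constant. Otherwise $h$ traces a circle of positive radius in a plane normal to $n$. In that case $u$ is not constant, and a unit vector $v$ is orthogonal to all $h(t)$ exactly when $v=\pm n$ and $\cos i_m=0$.

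Thus (a) is (E1), and (b) is the spherical case of (E3). Apart from that spherical case, (c) is (E2). By Lemma \ref{aligned}, (d) adds exactly the remaining case of (E3). Parts (i) and (ii) now follow from Theorem \ref{general} and Lemma \ref{necessary}. Part (iii) is Proposition \ref{linprop}.
\end{proof}

\begin{remark}
Part (iii) contains the theorem of \cite{yang} and shows that both conditions in \eqref{yang} are superfluous. It also covers polar orbits, where the determinant used in \cite{yang} vanishes because of its factor $\cos i_m$. Part (i) shows that the failure of the linear model on the equator does not persist in the nonlinear model: two independent coils suffice there unless the inertia is spherical.
\end{remark}

\begin{remark}
If the principal moments are distinct, one coil lying in no principal plane gives global controllability at every inclination. Long maneuver times cannot be avoided with weak coils, because $|\Pi|$ then changes at a bounded rate.
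\end{remark}

\section{Conclusions}

For a rigid spacecraft in a circular orbit and a nonvanishing analytic quasi-periodic field, we have found all obstructions to global attitude controllability by magnetic coils. In the dipole field, they can be read off from the inclination and from the position of the coils relative to the principal axes. Outside the three exceptional families, arbitrarily weak coils are sufficient, even if there is only one. The proofs give no estimate of the maneuver time, and controllability of the nonlinear model on a prescribed interval has been settled only for three coils of unlimited strength.

\begin{thebibliography}{99}
\bibitem{as} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{bhat} S. P. Bhat, Controllability of nonlinear time-varying systems: applications to spacecraft attitude control using magnetic actuation, \emph{IEEE Trans. Automat. Control} 50 (2005), 1725--1735.
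\bibitem{bps} U. Boscain, E. Pozzoli and M. Sigalotti, Classical and quantum controllability of a rotating symmetric molecule, arXiv:1910.01924.
\bibitem{jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.
\bibitem{kondo} K. Kondo, I. Kolmanovsky, Y. Yoshimura, M. Bando, S. Nagasaki and T. Hanada, Nonlinear model predictive detumbling of small satellites with a single-axis magnetorquer, arXiv:2401.11536.
\bibitem{lm} A. D. Lewis and R. M. Murray, Configuration controllability of simple mechanical control systems, \emph{SIAM J. Control Optim.} 35 (1997), 766--790.
\bibitem{lwf} K.-Y. Lian, L.-S. Wang and L.-C. Fu, Controllability of spacecraft systems in a central gravitational field, \emph{IEEE Trans. Automat. Control} 39 (1994), 2426--2441.
\bibitem{la} M. Lovera and A. Astolfi, Spacecraft attitude control using magnetic actuators, \emph{Automatica} 40 (2004), 1405--1414.
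\bibitem{mk} V. M. Morozov and V. I. Kalenova, Satellite control using magnetic moments: controllability and stabilization algorithms (in Russian), \emph{Kosmicheskie Issledovaniya} 58 (2020), no.~3, 199--207.
\bibitem{pozzoli} E. Pozzoli, Classical and quantum controllability of a rotating asymmetric molecule, arXiv:2108.01943.
\bibitem{psiaki} M. L. Psiaki, Magnetic torquer attitude control via asymptotic periodic linear quadratic regulation, \emph{J. Guid. Control Dyn.} 24 (2001), 386--394.
\bibitem{redheffer} R. M. Redheffer, The theorems of Bony and Brezis on flow-invariant sets, \emph{Amer. Math. Monthly} 79 (1972), 740--747.
\bibitem{rugh} W. J. Rugh, \emph{Linear System Theory}, Prentice-Hall, 1993.
\bibitem{skg} R. Sutherland, I. Kolmanovsky and A. Girard, Attitude control of a 2U cubesat by magnetic and air drag torques, arXiv:1707.04959.
\bibitem{yang} Y. Yang, Controllability of spacecraft using only magnetic torques, \emph{IEEE Trans. Aerosp. Electron. Syst.} 52 (2016), 954--961; arXiv:1507.06963.
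\bibitem{yzk} Ye. Yevgenieva, A. Zuyev and Ju. Kalosha, On the controllability of an orbiting satellite model with electromagnetic-only actuation, arXiv:2408.00697.
\end{thebibliography}

\end{document}
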